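\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\rf}{\mathrm{ref}}
\allowdisplaybreaks

\title{Robust synchronization via a common boundary dither for multi-agent systems governed by parabolic PDEs with an unknown bounded nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies synchronization of identical scalar reaction--diffusion agents on an interval. The reaction is a linear damping plus an unknown bounded nonlinearity, whose Lipschitz constant may be arbitrarily large and whose dependence on space and time is only measurable. A common random dither of arbitrarily small amplitude $A$ is added to the Dirichlet input of all agents and of the reference system. We prove that it makes every trajectory locally exponentially stable in probability, with rate at least $cA^2$, uniformly over the class of nonlinearities. The order $A^2$ is optimal up to a logarithm. Three global results are then obtained in the max-norm. Without sensors or disturbances, the agents almost surely form a number of clusters that is bounded independently of the size of the network. With one relative boundary output per agent, a randomized controller that uses only the two bounds on the nonlinearity achieves global exponential tracking over any directed graph with a spanning tree rooted at the reference, together with input-to-state stability (ISS) in a small moment. Finally, for bounded reference inputs there is a finite critical amplitude. Above it, the dither alone yields ISS in mean. At or below it, no inputs of that amplitude synchronize the agents uniformly, even with full information.
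\end{abstract}

\section{Introduction}

Synchronization of multi-agent systems (MASs) governed by partial differential equations (PDEs) is well developed for linear agents; see, e.g., \cite{Pilloni,Kabalan} for boundary coupling, \cite{Deutscher} for output regulation, and \cite{Aguilar} for input-to-state stability (ISS). Recently, Bi, Zheng, Zhu, and Zhang \cite{Bi} asked how synchronization can be made robust to perturbations about which nothing is known while keeping communication low. For damped heat equations that share a Dirichlet reference input and listen to one neighbor each, they rejected observable Dirichlet disturbances and proved ISS in the max-norm.

Their estimates persist as the coupling gains tend to zero, because each agent is a contraction and the shared input does the synchronizing. This suggests asking how much a shared boundary signal can achieve when an unknown reaction term destroys contraction. On the control side, the boundary designs for uncertain nonlinearities in \cite{KK,LP} restrict the size of the nonlinearity, and \cite{Liu} gives an observer-based design for a single plant. Deterministic dither is a classical means of smoothing a nonlinearity \cite{Zames}, but no deterministic shared signal works by itself for the class considered here (Proposition~\ref{limits}).

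On the probabilistic side, common noise is known to synchronize order-preserving systems \cite{CS,FGS,BS} and scalar conservation laws driven at the boundary \cite{DR}. The results in \cite{CS,FGS,BS} concern time-homogeneous systems and rest on ergodicity, or on noise that is strong enough to reverse the order of distant states. Contraction by weak noise is known in one-dimensional phase spaces \cite{TT,Malicet}, and a nonstationary theory exists for products of random matrices \cite{GK}. For the present problem, two difficulties remain.
\begin{itemize}
\item For control design, the agents may have several stable regimes that a small signal cannot connect. Moreover, past data give no information about the future of the nonlinearity.
\item For stability analysis, there is no invariant measure and no mixing. The noise is one small bounded number per unit of time, whereas the state is infinite-dimensional.
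\end{itemize}

We consider one-dimensional damped agents with a common bounded Lipschitz nonlinearity, and a reference system that receives the same dither as the agents. The contributions are as follows.
\begin{enumerate}
\item[(i)] A dither of any amplitude $A$ produces local exponential contraction in probability, with rate at least $c\min\{A,1\}^2$, uniformly over the nonlinearity and the reference input.
\item[(ii)] Undisturbed agents without sensors almost surely form a bounded number of exponentially synchronized clusters.
\item[(iii)] One relative boundary output per agent suffices for global tracking and for ISS in a small moment, with no smallness condition on the Lipschitz constant. Without disturbances, the feedback acts only finitely many times.
\item[(iv)] For bounded reference inputs, the dither alone synchronizes the agents uniformly at exactly those amplitudes at which individual controls with full information can do so.
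\end{enumerate}
To our knowledge, (i)--(iii) are new. The key step is to regard the state as a monotone function of the past dither values. Such a function cannot be sensitive to many of its variables, a fact familiar for Boolean functions \cite[Ch.~2]{OD}. By comparison, insensitivity to one dither value forces insensitivity to the whole state at that time. The controller in (iii) searches until it succeeds, in the spirit of universal adaptive control \cite{Martensson}. The positive half of (iv) adapts the splitting argument of \cite{DF,BL}.

Section~\ref{setting} describes the problem, and Section~\ref{main} gives the controllers and the main results. Sections~\ref{wp} and~\ref{stab} contain the proofs. Section~\ref{examples} presents two examples that limit possible improvements, and Section~\ref{concl} concludes.

\textit{Notation:} Let $\mathbb N:=\{1,2,\dots\}$ and $\mathbb N_0:=\mathbb N\cup\{0\}$. We write $w(t)$ for $w(\cdot,t)$, $\|\cdot\|$ for the supremum norm on $(0,1]$, and $\|\cdot\|_1,\|\cdot\|_2$ for the $L^1$- and $L^2$-norms. Inequalities between functions are pointwise. The oscillation of a function is its supremum minus its infimum, and $\sat_M(a):=\max\{-M,\min\{a,M\}\}$. The constant $C$ may change from line to line.

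\section{Problem Setting and Preliminaries}\label{setting}

For $i=1,\dots,N$, the $i$-th agent is described by
\begin{subequations}\label{agent}
\begin{align}
u^{(i)}_t&=\alpha u^{(i)}_{xx}-\lambda u^{(i)}+g(x,t,u^{(i)})+f^{(i)}(x,t),\qquad x\in(0,1),\ t>0,\\
u^{(i)}(0,t)&=U^{(i)}(t)+d_0^{(i)}(t),\\
u^{(i)}_x(1,t)&=-l\,u^{(i)}(1,t)+d_1^{(i)}(t),\\
u^{(i)}(\cdot,0)&=u_0^{(i)}\in C([0,1]),
\end{align}
\end{subequations}
where $\alpha,\lambda,l>0$ and $U^{(i)}$ is the control input. Given any $L,M>0$, the unknown function $g$ belongs to the class $\mathcal G$ of Borel functions satisfying
\[
|g(x,t,a)|\le M,\qquad |g(x,t,a)-g(x,t,a')|\le L|a-a'|.
\]
A constant is called \emph{structural} if it depends only on $\alpha,\lambda,l,L,M$. We put $B:=2M/\lambda$.

The reference $u^{\rf}=u^{(0)}$ solves \eqref{agent} without disturbances and with the input
\begin{equation}\label{refinput}
U^{(0)}(t)=r(t)+A\xi(t).
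\end{equation}
Here $r$ is any continuous signal, $A>0$, and $\xi$ is the dither defined in Section~\ref{main}. As in \cite{Bi}, the input of the reference system is available to all agents.

When sensors are used, the communication graph is assumed to have a spanning tree rooted at the reference. After renumbering, each agent $i$ has a parent $i^-\in\{0,\dots,i-1\}$, and it measures only
\[
y^{(i)}(t)=u^{(i)}(1,t)-u^{(i^-)}(1,t)+n^{(i)}(t).
\]
The unobservable disturbances $f^{(i)},d_0^{(i)},d_1^{(i)},n^{(i)}$ are continuous. They are deterministic, as are $g$, $r$, and the initial data. With suprema taken up to time $t$, their size is
\[
\mathcal D(t):=\max_i\Big(\frac1\lambda\sup|f^{(i)}|+\sup|d_0^{(i)}|+\frac1l\sup|d_1^{(i)}|+\sup|n^{(i)}|\Big).
\]
The objective is to bound the tracking errors $\widetilde u^{(i)}:=u^{(i)}-u^{\rf}$ by a decaying term plus a multiple of $\mathcal D(t)$, without knowing $g$. The synchronization errors $u^{(i)}-u^{(j)}$ then obey twice that bound.

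The following null controllability result is needed only for Theorem~\ref{feedback}.

\begin{proposition}[\cite{FGGP}]\label{null}
Let $I$ be a bounded open interval, $\mathcal O\subset I$ a nonempty open set, $T>0$, and $c\in L^\infty(I\times(0,T))$. For every $w_0\in L^2(I)$ there is $h\in L^2(\mathcal O\times(0,T))$ with $\|h\|_2\le C\|w_0\|_2$ such that the solution of
\[
w_t=\alpha w_{xx}+cw+h\mathbf 1_{\mathcal O},\qquad \partial_nw+lw=0\ \text{on }\partial I,\qquad w(0)=w_0
\]
satisfies $w(T)=0$. The constant $C$ depends only on $I,\mathcal O,T,\alpha,l$, and an upper bound for $|c|$.
\end{proposition}

\section{Controller Design and Main Results}\label{main}

\subsection{Controller Design}

Let $\xi_0,\xi_1,\dots$ be independent random variables with density
\[
p(a):=\cos^2(\pi a/2)\,\mathbf 1_{[-1,1]}(a),
\]
and set $\xi(t):=\xi_k$ for $t\in(k,k+1]$. The first control law uses no sensor:
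\begin{equation}\label{law1}
U^{(i)}(t)=r(t)+A\xi(t).
\end{equation}

The second law adds occasional private bursts. It has parameters $\tau,J\in\mathbb N$ and $\eta,K>0$. A \emph{burst} is a left-continuous signal on a unit time interval that equals $K$ or $-K$ on each of $J$ equal subintervals. At the times $t_m:=m\tau$, $m\ge1$, agent $i$ computes
\[
Y^{(i)}_m:=\max_{t_m-1\le t\le t_m}|y^{(i)}(t)|.
\]
If $Y_m^{(i)}\ge\eta$, the agent \emph{fires}: it draws one of the $2^J$ bursts uniformly and independently of all other random choices, and uses it as $b^{(i)}$ on $(t_m,t_m+1]$. At all other times $b^{(i)}=0$. The control law is
\begin{equation}\label{law2}
U^{(i)}(t)=r(t)+A\xi(t)+b^{(i)}(t).
\end{equation}

\subsection{Main Results}

Let $\Phi_{k,t}u$ denote the state at time $t$ of an undisturbed agent under \eqref{law1} that starts from $u\in C([0,1])$ at time $k\in\mathbb N_0$. The first result states that the dither makes every trajectory locally attractive.

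\begin{theorem}\label{local}
There is a structural constant $c>0$ with the following property. For every $A>0$ there are $\sigma_0\ge c\min\{A,1\}^2$ and $s,\rho,C>0$, depending only on $A$ and the structural parameters, such that
\begin{equation}\label{localest}
\PP\Big\{\|\Phi_{k,t}u-\Phi_{k,t}v\|\le C\theta e^{-\sigma_0(t-k)}\|u-v\|\ \text{ for all }t\ge k\Big\}\ge1-\theta^{-s}
\end{equation}
for all $g\in\mathcal G$, all $r$ and $k$, all $\theta\ge1$, and all $u,v\in C([0,1])$ with $\theta\|u-v\|\le\rho$.
\end{theorem}

The second result describes the global behavior without sensors.

\begin{theorem}\label{clusters}
For every $A>0$ there are $N_0\in\mathbb N$ and $\rho_1>0$, depending only on $A$ and the structural parameters, such that the following holds under \eqref{law1} without disturbances. For any $N$, $g\in\mathcal G$, $r$, and initial data, the set $\{0,\dots,N\}$ almost surely splits into at most $N_0$ classes, with
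\begin{align*}
\sup_{t\ge0}e^{\sigma_0t}\|u^{(i)}(t)-u^{(j)}(t)\|&<\infty&&\text{if $i$ and $j$ are in the same class},\\
\liminf_{t\to\infty}\|u^{(i)}(t)-u^{(j)}(t)\|&\ge\rho_1&&\text{otherwise}.
\end{align*}
\end{theorem}

The third result shows that the bursts merge all clusters, however small the dither is.

\begin{theorem}\label{feedback}
There is a structural constant $K$ with the following property. For every $A>0$ there are $\tau,J,\eta$, $s\in(0,1)$, and $\sigma>0$, depending only on $A$ and the structural parameters, such that under \eqref{law2}
\begin{equation}\label{iss}
\Big(\E\max_i\|\widetilde u^{(i)}(t)\|^s\Big)^{1/s}\le Ce^{-\sigma t}\max_i\|\widetilde u^{(i)}(0)\|+C\mathcal D(t),\qquad t\ge0,
\end{equation}
for all $g\in\mathcal G$, all $r$, all initial data, and all disturbances. Here $C$ depends only on $A$, $N$, and the structural parameters. Without disturbances, the expected total number of bursts is finite, and almost surely
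\[
\sup_{t\ge0}e^{\sigma_0t}\max_i\|\widetilde u^{(i)}(t)\|<\infty .
\]
\end{theorem}

\begin{remark}
The agents track the reference driven by \eqref{refinput}. If the trajectory driven by $r$ alone is unstable, the two may be far apart. The constants produced by the proof are very conservative, and $s$ is small, so \eqref{iss} is best read as ISS in probability: with probability at least $1-\theta^{-s}$, the error at time $t$ is at most $\theta$ times the right-hand side. All disturbances are treated as unobservable, and the exact cancellation achieved in \cite{Bi} for linear agents is not addressed.
\end{remark}

The fourth result determines when sensors are unnecessary. Let $r$ be bounded. We call an amplitude $a>0$ \emph{crossing} if for every $R>0$ there is $T\in\mathbb N$ such that the following holds for all $k\in\mathbb N_0$: at time $k+T$, the undisturbed solution started at time $k$ from the constant $R$ with input $r-a$ lies below the one started from $-R$ with input $r+a$. Let $A^*=A^*(g,r)$ be the infimum of the crossing amplitudes.

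\begin{theorem}\label{critical}
Let $g\in\mathcal G$ and let $r$ be bounded. Then $A^*$ is at most a structural constant, and the following alternative holds.
\begin{enumerate}
\item[(i)] If $A>A^*$, then under \eqref{law1}
\begin{equation}\label{meaniss}
\E\max_i\|\widetilde u^{(i)}(t)\|\le Ce^{-\sigma t}\max_i\|\widetilde u^{(i)}(0)\|+C\mathcal D(t),\qquad t\ge0.
\end{equation}
The constants $C,\sigma>0$ depend on the structural parameters, $A$, $g$, $r$, and a bound for the initial reference state, but not on $N$. The same constants serve for every integer initial time.
\item[(ii)] If $0<A\le A^*$, there is $R>0$ such that for every $T\in\mathbb N$ there is $k\in\mathbb N_0$ with the following property. Two undisturbed agents started at time $k$ from $R$ and $-R$ satisfy
\[
\|u^{(1)}(k+T)-u^{(2)}(k+T)\|>cA
\]
for all measurable inputs with $|U^{(i)}-r|\le A$. Here $c>0$ is structural.
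\end{enumerate}
\end{theorem}

\begin{remark}
The inputs in (ii) may differ between the agents and may use both states and the entire function $g$. Hence, under a given amplitude constraint, sensing, communication, and knowledge of the model do not enlarge the set of systems that can be synchronized uniformly in the initial time.
\end{remark}

\section{Well-Posedness Analysis}\label{wp}

Consider first the linear problem with locally bounded measurable data
\begin{equation}\label{linear}
w_t=\alpha w_{xx}-\lambda w+h,\quad w(0,t)=b_0(t),\quad w_x(1,t)+lw(1,t)=b_1(t),\quad w(\cdot,0)=w_0 .
\end{equation}
With $G$ denoting its Green function, the mild solution for $0<x\le1$ is
\begin{align}
w(x,t)={}&\int_0^1G(x,y,t)w_0(y)\,dy+\int_0^t\!\!\int_0^1G(x,y,t-t')h(y,t')\,dy\,dt'\notag\\
&+\alpha\int_0^t\big(G_y(x,0,t-t')b_0(t')+G(x,1,t-t')b_1(t')\big)\,dt'.\label{mild}
\end{align}
We use classical properties of this formula; see, e.g., \cite{Friedman}. All kernels in \eqref{mild} are nonnegative, and $G$ is symmetric in $(x,y)$. For $t\le1$, both $G$ and $\int_0^1|G_x|\,dy$ are at most $Ct^{-1/2}$. Comparison with spatially constant solutions gives
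\begin{equation}\label{linbound}
\|w(t)\|\le e^{-\lambda t}\|w_0\|+D,\qquad D:=\frac1\lambda\sup|h|+\sup|b_0|+\frac1l\sup|b_1| .
\end{equation}
It also shows that $\|w(t)\|$ is at most the largest of $\|w_0\|$ and the three terms of $D$.

The step response $\omega(x,t):=\alpha\int_0^tG_y(x,0,t')\,dt'$ is nondecreasing in $t$ and tends to $1$ as $x\to0$. By the strong maximum principle and Hopf's lemma,
\[
\omega_0:=\inf_{0<x\le1}\omega(x,1)\in(0,1].
\]

A solution of \eqref{agent} is a locally bounded function satisfying \eqref{mild} with the source $g(x,t,u^{(i)})+f^{(i)}$. Since $g$ is globally Lipschitz, Picard iteration gives a unique global solution for each input. Under \eqref{law2}, the inputs on $(t_m,t_{m+1}]$ are determined by earlier outputs and the random choices. Thus the closed-loop system has a unique solution for every realization. Its states belong to $C([0,1])$, because the Dirichlet data are left-continuous.

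\begin{lemma}\label{basic}
There are structural constants $C_0,H\ge1$ with the following properties. Let $w$ be the difference of two solutions of \eqref{agent} for $t\ge t_0$. Let $h,b_0,b_1$ be the differences of their in-domain disturbances, Dirichlet data, and Robin data, and define $D$ by \eqref{linbound} on the time interval in question.
\begin{enumerate}
\item[(a)] $\|w(t_0+t)\|\le e^{-\lambda t}\|w(t_0)\|+B+D$ and $\|w(t_0+t)\|\le e^{Lt}(\|w(t_0)\|+D)$.
\item[(b)] If $w(t_0),h,b_0,b_1\ge0$, then $w\ge0$.
\item[(c)] $\|w(t_0+t)\|\le C_0(\|w(t_0)\|_1+D)$ for $\frac12\le t\le1$. If $D=0$, then also $\|w_x(t_0+1)\|\le C_0\|w(t_0)\|$.
\item[(d)] Suppose that the Dirichlet data differ by $\bar b+b_0$ instead of $b_0$, where $\bar b$ is constant. If $\varepsilon\ge0$, $w(t_0)\ge-\varepsilon$, and $\bar b\ge H(\varepsilon+D)$, then $w(t_0+1)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
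Take $t_0=0$. The first bound in (a) follows from \eqref{linbound} by treating the difference of the nonlinear terms as a source bounded by $2M$.

For the other claims, write that difference as $c(x,t)w$ with $|c|\le L$, and regard $c$ as fixed. After multiplication by $e^{Lt}$ the potential becomes $c+L\ge0$. Picard iteration then shows that, for nonnegative data, the solution $w^c$ is nonnegative and nondecreasing in $c$. Comparing with $c=\pm L$, we obtain
\[
e^{-Lt}w^0\le w^c\le e^{Lt}w^0,
\]
where $w^0$ solves \eqref{linear} with the same data. By superposition, this proves (b), the second bound in (a), and the first bound in (c). The gradient bound follows by differentiating \eqref{mild} with the source $cw$. In case (d), superposition gives $w(1)\ge e^{-L}\omega_0\bar b-e^L(\varepsilon+D)$, so $H:=e^{2L}/\omega_0$ suffices.
\end{proof}

\section{Stability Analysis}\label{stab}

\subsection{Contraction Analysis for the Dithered System}

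For integers $k<m$, define the local Lipschitz constant
\[
Z_{k,m}(u,\rho):=\sup_{0<\|v-u\|\le\rho}\frac{\|\Phi_{k,m}v-\Phi_{k,m}u\|}{\|v-u\|}\le e^{L(m-k)}.
\]
By Lemma~\ref{basic}(a),(b), it suffices to take $v=u\pm\varepsilon$ with rational $\varepsilon$. Hence $Z_{k,m}$ is jointly measurable in $u$ and $(\xi_k,\dots,\xi_{m-1})$.

Let $n$ be the smallest integer such that
\begin{equation}\label{defn}
\frac{128\,\pi C_0H\,(B/2+A)}{A\sqrt n}\le\frac1{4e^2},
\end{equation}
and put
\[
\sigma_0:=\frac1{2n},\qquad \rho_0:=\frac{Ae^{-Ln-1}}{8H}.
\]
Then $\sigma_0\ge c\min\{A,1\}^2$ with a structural $c>0$.

\begin{proposition}\label{moment}
Let $T\ge4n(Ln+1)$ be an integer, $s:=n/(2T)$, and $\rho:=\rho_0e^{-LT}$. For all $g\in\mathcal G$, $r$, $k$, and $u\in C([0,1])$,
\[
\E\,Z_{k,k+T}(u,\rho)^s\le e^{-1/4}=e^{-s\sigma_0T}.
\]
\end{proposition}

\begin{proof}
The class $\mathcal G$ is invariant under time shifts, so let $k=0$. Write $u_j:=\Phi_{0,j}u$. The proof has three steps.

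\textbf{Step 1:} Find a dither value with small influence. Fix an integer $m\ge2n$. Let $\phi(a_0,\dots,a_{m-2})$ be the integral over $(0,1)$ of the state at time $m-1$ when each $\xi_j$ is replaced by $a_j\in\mathbb R$. By Lemma~\ref{basic}(a),(b), $\phi$ is Lipschitz and nondecreasing in every variable, and its oscillation on $[-1,1]^{m-1}$ is at most $B+2A$.

Put $\boldsymbol\xi:=(\xi_0,\dots,\xi_{m-2})$ and $I_j:=\E\,\partial_j\phi(\boldsymbol\xi)\ge0$. Since $p(\pm1)=0$, integration by parts gives
\[
I_j=\E[\phi(\boldsymbol\xi)S_j],\qquad S_j:=-\frac{p'(\xi_j)}{p(\xi_j)}=\pi\tan\frac{\pi\xi_j}2 .
\]
The variables $S_j$ are independent and centered, with variance $\pi^2$. Bessel's inequality yields
\[
\sum_{j=0}^{m-2}I_j^2\le\pi^2\operatorname{Var}\phi(\boldsymbol\xi)\le\pi^2(B/2+A)^2 .
\]
Hence there is a deterministic index $j$ such that
\begin{equation}\label{smallinf}
n<m-j\le2n,\qquad I_j\le\frac{\pi(B/2+A)}{\sqrt n}.
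\end{equation}

\textbf{Step 2:} Show that this index satisfies
\begin{equation}\label{half}
\E\,Z_{j,m}(u_j,\rho_0)^{1/2}\le e^{-1}.
\end{equation}
Let $0<\varepsilon:=\|v-u_j\|\le\rho_0$, and put $\beta:=H\varepsilon/A$ and $\beta_0:=H\rho_0/A$. Let $u^\pm$ be the trajectories from $u$ in which $\xi_j$ is replaced by $\xi_j\pm\beta$ and all other dither values are kept.

By Lemma~\ref{basic}(d), both $\Phi_{j,j+1}v$ and $u_{j+1}$ lie between $u^-(j+1)$ and $u^+(j+1)$. By Lemma~\ref{basic}(b), this order persists. Since $j\le m-2$, the inputs of $u^\pm$ coincide on $(m-1,m]$. Therefore Lemma~\ref{basic}(c) gives
\begin{equation}\label{sandwich}
\|\Phi_{j,m}v-u_m\|\le C_0\int_0^1(u^+-u^-)(x,m-1)\,dx=C_0\int_{\xi_j-\beta}^{\xi_j+\beta}\partial_j\phi\,da_j ,
\end{equation}
where the other variables of $\phi$ are frozen at their random values.

With those variables frozen, let $\psi(a_j):=p(a_j)\,\partial_j\phi\ge0$, and let $\mathcal M\psi$ be its centered Hardy--Littlewood maximal function. On the event $\mathcal E:=\{1-|\xi_j|\ge2\beta_0\}$, every $a$ with $|a-\xi_j|\le\beta_0$ satisfies $1-|a|\ge\frac12(1-|\xi_j|)$, and hence $p(a)\ge p(\xi_j)/4$. Dividing \eqref{sandwich} by $\varepsilon=A\beta/H$, we get
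\[
Z_{j,m}(u_j,\rho_0)\le\frac{8C_0H}{A}\,\frac{\mathcal M\psi(\xi_j)}{p(\xi_j)}\qquad\text{on }\mathcal E .
\]
The weak-type inequality $|\{\mathcal M\psi>y\}|\le2\|\psi\|_1/y$ implies
\[
\int_{-1}^1(\mathcal M\psi)^{1/2}\,da\le\int_0^\infty\min\{2,\,2\|\psi\|_1y^{-2}\}\,dy=4\|\psi\|_1^{1/2}.
\]
We integrate first in $\xi_j$, using $p\le1$, and then in the other variables, using Jensen's inequality and $\E\|\psi\|_1=I_j$. The complement of $\mathcal E$ has probability at most $4\beta_0$, and $Z_{j,m}\le e^{2Ln}$. Consequently,
\[
\E\,Z_{j,m}(u_j,\rho_0)^{1/2}\le\Big(\frac{128\,C_0H\,I_j}{A}\Big)^{1/2}+4\beta_0e^{Ln}.
\]
Each term is at most $1/(2e)$, by \eqref{defn}, \eqref{smallinf}, and the choice of $\rho_0$. This proves \eqref{half}.

\textbf{Step 3:} Chain the estimates backward in time. Put $m_0:=T$. As long as $m_{i-1}\ge2n$, let $m_i$ be the index given by Step~1 for $m=m_{i-1}$. This produces deterministic times $m_0>\dots>m_q\ge0$ with $m_q<2n$ and
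\[
\frac T{2n}-1\le q\le\frac Tn .
\]
Trajectories that start within $\rho$ of $u$ stay within $\rho_0$ of its trajectory up to time $T$. Hence
\[
Z_{0,T}(u,\rho)\le e^{2Ln}\prod_{i=1}^qZ_{m_i,m_{i-1}}(u_{m_i},\rho_0).
\]
The factors need not be independent. However, $2sq\le1$, so H\"older's inequality and \eqref{half} give
\[
\E\,Z_{0,T}(u,\rho)^s\le e^{2sLn}e^{-2sq}\le e^{s(2Ln+2-T/n)}\le e^{-sT/(2n)}=e^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
Fix $T,s,\rho$ as in Proposition~\ref{moment}, and assume $u\neq v$. Put
\[
W_m:=\big(e^{\sigma_0mT}\|\Phi_{k,k+mT}u-\Phi_{k,k+mT}v\|\big)^s,
\]
and stop this sequence when it first exceeds $\theta^sW_0$. Before then, the distance between the two sampled states is at most $\theta\|u-v\|\le\rho$. Future dither values are independent of these states, so Proposition~\ref{moment} shows that the stopped sequence is a nonnegative supermartingale. By the maximal inequality, it is ever stopped with probability at most $\theta^{-s}$. Lemma~\ref{basic}(a) covers the intermediate times and gives \eqref{localest} with $C=e^{(L+\sigma_0)T}$.
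\end{proof}

\subsection{Cluster Analysis for Agents without Sensors}

\begin{proof}[Proof of Theorem~\ref{clusters}]
Fix $i,j$, put $w:=u^{(i)}-u^{(j)}$, and let $\mathcal S$ be the event that $e^{\sigma_0t}\|w(t)\|$ is bounded. By Theorem~\ref{local} with $\theta=2$,
\[
\PP(\mathcal S\mid\xi_0,\dots,\xi_{k-1})\ge1-2^{-s}\qquad\text{whenever }\|w(k)\|\le\rho/2 .
\]
By L\'evy's zero--one law, the left-hand side tends to $\mathbf 1_{\mathcal S}$ almost surely. Thus, almost surely outside $\mathcal S$, we have $\|w(k)\|>\rho/2$ for all large integers $k$. Lemma~\ref{basic}(a) then gives $\liminf_{t\to\infty}\|w(t)\|\ge\rho_1:=e^{-L}\rho/2$.

Synchronization at rate $\sigma_0$ is an equivalence relation, so it remains to count its classes. By Lemma~\ref{basic}(a),(c), for all large $k$ the functions $u^{(i)}(k)-u^{\rf}(k)$ vanish at $x=0$ and have Lipschitz constant at most $C_0(B+1)$. Such functions form a compact subset of $C([0,1])$. Let $N_0$ be the largest cardinality of a $\rho/2$-separated subset of it. Representatives of distinct classes are eventually $\rho/2$-separated at integer times, so there are at most $N_0$ classes.
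\end{proof}

\subsection{ISS Analysis for the Closed-Loop System}

We first show that the output detects every large error, and that at least one burst removes it.

\begin{lemma}\label{detect}
There is a structural constant $C_1\ge1$ such that, in the notation of Lemma~\ref{basic},
\[
\|w(t_0+1)\|\le C_1\Big(\sup_{t_0\le t\le t_0+1}|w(1,t)|+D\Big).
\]
\end{lemma}

\begin{proof}
Take $t_0=0$ and fix the potential $c$ as in the proof of Lemma~\ref{basic}. The response to $h,b_0,b_1$ is bounded by $e^LD$, so we may subtract it and assume $D=0$. Extend $w$ oddly and $c$ evenly to $(-1,1)$, and extend $c$ by zero to $I:=(-2,2)$.

Apply Proposition~\ref{null} in reversed time with $\mathcal O=(\frac54,\frac74)$. It gives a solution of $-\zeta_t=\alpha\zeta_{xx}+(c-\lambda)\zeta+h\mathbf 1_{\mathcal O}$ with
\[
\zeta(\tfrac12)=w(\tfrac12)\mathbf 1_{(-1,1)},\qquad\zeta(0)=0,\qquad\|h\|_2\le C\|w(\tfrac12)\|_2 .
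\]
For $t\le1$, the heat semigroup maps $L^2(I)$ to $C^1(\overline I)$ with norm at most $Ct^{-3/4}$. Duhamel's formula therefore gives $\int_0^{1/2}\|\zeta(t)\|_{C^1}\,dt\le C\|w(\frac12)\|_2$. By Green's identity and $|w_x(\pm1,t)|=l|w(1,t)|$,
\[
\|w(\tfrac12)\|_2^2=\alpha\int_0^{1/2}\big[w_x\zeta-w\zeta_x\big]_{x=-1}^{x=1}\,dt\le C\sup_t|w(1,t)|\;\|w(\tfrac12)\|_2 ,
\]
with the norms of $w$ taken over $(-1,1)$. Lemma~\ref{basic}(c) on $[\frac12,1]$ completes the proof.
\end{proof}

\begin{lemma}\label{burst}
There is a structural constant $K$ such that for every $\varepsilon>0$ there is $J$, depending only on $\varepsilon$ and the structural parameters, with the following property. Let $u$ be an undisturbed solution of \eqref{agent} with any input, and let $\|v-u(t_0)\|\le B+3$. Then at least one burst, added to that input on $(t_0,t_0+1]$, steers $v$ to within $\varepsilon$ of $u$ at time $t_0+2$.
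\end{lemma}

\begin{proof}
Take $t_0=0$.

\textbf{Step 1:} Construct a uniformly bounded control by the usual fixed-point method; cf.~\cite{FZ}. Let $I:=(-1,1)$, $\mathcal O:=(-\frac34,-\frac14)$, and $\varepsilon'>0$. For $\zeta\in L^2(I\times(0,1))$ define
\[
c[\zeta]:=\frac{\big(g(x,t,u+\zeta)-g(x,t,u)\big)\zeta}{\zeta^2+\varepsilon'^2}\quad\text{for }x>0,\qquad c[\zeta]:=0\quad\text{for }x<0 .
\]
Then $|c[\zeta]|\le L$. For $x>0$, the product $c[\zeta]\zeta$ differs from $g(x,t,u+\zeta)-g(x,t,u)$ by at most $L\varepsilon'$.

Consider the equation of Proposition~\ref{null} with the potential $c[\zeta]-\lambda$ and the initial state $(v-u(0))\mathbf 1_{(0,1)}$. Let $\mathcal T(\zeta)$ be the set of its solutions with $w(1)=0$ and $\|h\|_2\le C(B+3)$, where $C$ is the constant of that proposition. This set is nonempty and convex. Energy estimates and the Aubin--Lions lemma place all these sets in one compact convex subset of $L^2(I\times(0,1))$. The graph of $\mathcal T$ is closed, since the controls are weakly compact and $c[\zeta]$ is bounded and continuous in measure with respect to $\zeta$. Kakutani's theorem gives $w\in\mathcal T(w)$.

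The heat semigroup maps $L^2$ to $L^\infty$ with norm at most $Ct^{-1/4}$, which is square integrable on $(0,1)$. Hence $|w|\le K$ for a structural $K$ that does not depend on $\varepsilon'$. Put $b^*(t):=w(0,t)$. On $(0,1)$, the function $u+w$ solves \eqref{agent} from $v$, with the additional input $b^*$ and an in-domain disturbance bounded by $L\varepsilon'$. It equals $u$ at time $1$.

\textbf{Step 2:} Replace $b^*$ by a burst $b$. On each subinterval take $b=K$ if $\int_0^t(b-b^*)\le0$ at its left endpoint, and $b=-K$ otherwise. Then $|\int_0^t(b-b^*)|\le2K/J$ on $[0,1]$.

The response $w^0$ of \eqref{linear} to the Dirichlet datum $b-b^*$ is bounded by $2K$. For $x\ge x_0>0$, integration by parts in \eqref{mild} bounds it by $C(x_0)K/J$. Since $G$ defines a contraction of $L^1$, Gronwall's inequality shows that the solution $u^b$ driven by the burst satisfies
\[
\|u^b(1)-u(1)\|_1\le e^L\big(2Kx_0+C(x_0)K/J+L\varepsilon'\big).
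\]
Choose $x_0$ and $\varepsilon'$ small and then $J$ large, so that the right-hand side is at most $\varepsilon/C_0$. Lemma~\ref{basic}(c) on $[1,2]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{feedback}]
\textbf{Step 1:} Choose the parameters. Take $K$ from Lemma~\ref{burst}. Take $T$ in Proposition~\ref{moment} so large that
\[
2Ke^{-\lambda T}\le1,\qquad(C_1e^L)^s\le e^{1/8}.
\]
This is possible because $s=n/(2T)\to0$ as $T\to\infty$. With the corresponding $\rho$, put $\tau:=T+1$ and $\eta:=\min\{1,\rho/(3C_1)\}$. Finally, take $J$ from Lemma~\ref{burst} for $\varepsilon:=2^{-1/s}e^{-L\tau}\eta$.

\textbf{Step 2:} Derive a priori bounds. Fix the time $t_*$ at which \eqref{iss} is to be proved. By causality, we may freeze the disturbances after $t_*$. Put
\[
\delta:=2\mathcal D(t_*),\qquad w^{(i)}:=u^{(i)}-u^{(i^-)},\qquad e_0:=\max_i\|w^{(i)}(0)\|.
\]
Apply \eqref{linbound}, treating the nonlinear terms as a source. No burst is active on $(t_m-T,t_m]$, so
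\begin{equation}\label{apriori}
\|w^{(i)}(t)\|\le e^{-\lambda t}e_0+B+2K+\delta,\qquad\|w^{(i)}(t_m)\|\le e^{-\lambda t_m}e_0+B+1+\delta .
\end{equation}
Note that $\max_i\|\widetilde u^{(i)}\|\le\sum_i\|w^{(i)}\|$ and $e_0\le2\max_i\|\widetilde u^{(i)}(0)\|$. If $\delta>\eta$, the first bound in \eqref{apriori} already gives \eqref{iss}.

Assume $\delta\le\eta$, and let $\bar m\ge1$ be the first index with $e^{-\lambda t_{\bar m}}e_0\le1$. For $m\ge\bar m$, \eqref{apriori} and Lemma~\ref{detect} give
\begin{equation}\label{sample}
\|w^{(i)}(t_m)\|\le B+3,\qquad\|w^{(i)}(t_m)\|\le C_1(Y_m^{(i)}+2\delta).
\end{equation}

\textbf{Step 3:} Establish a Lyapunov inequality. Let
\[
V_m^{(i)}:=\min\{1,(Y_m^{(i)}/\eta)^s\},\qquad V_m^{(0)}:=0 .
\]
Agent $i$ fires at $t_m$ exactly when $V^{(i)}_m=1$. Let $\E_m$ denote conditional expectation given the dither and the bursts applied up to time $t_m$. With $\kappa:=\max\{e^{-1/8},1-2^{-J-1}\}$, we claim that
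\begin{equation}\label{drift}
\E_mV^{(i)}_{m+1}\le\kappa V_m^{(i)}+V_m^{(i^-)}+C\delta^s,\qquad m\ge\bar m .
\end{equation}
If the parent fires, this is immediate. Otherwise, compare both agents with their undisturbed continuations from $t_m$ under the same inputs. By Lemma~\ref{basic}(a), this changes $Y^{(i)}_{m+1}$ by at most $C\delta$. There are two cases.

If agent $i$ does not fire, \eqref{sample} gives $\|w^{(i)}(t_m)\|\le\rho$. Since $t_m+T=t_{m+1}-1$,
\[
Y^{(i)}_{m+1}\le e^LC_1\,Z_{t_m,t_m+T}\big(u^{(i^-)}(t_m),\rho\big)\,(Y_m^{(i)}+2\delta)+C\delta .
\]
Proposition~\ref{moment} and the subadditivity of $a\mapsto a^s$ yield $\E_mV_{m+1}^{(i)}\le e^{-1/8}V_m^{(i)}+C\delta^s$.

If agent $i$ fires, condition also on the whole dither. With probability at least $2^{-J}$, the agent draws a burst provided by Lemma~\ref{burst}. In that event $Y^{(i)}_{m+1}\le e^{L\tau}\varepsilon+C\delta$, and hence $V^{(i)}_{m+1}\le\frac12+C\delta^s$. Thus $\E_mV^{(i)}_{m+1}\le1-2^{-J-1}+C\delta^s$. Since $V_m^{(i)}=1$, this proves \eqref{drift}.

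\textbf{Step 4:} Conclude by recursion along the tree. Choose $\sigma\in(0,\lambda]$ with $e^{-s\sigma\tau}>\kappa$. Since $i^-<i$, induction on $i$ in \eqref{drift} gives
\[
\E V_m^{(i)}\le Ce^{-s\sigma(t_m-t_{\bar m})}\max_j\E V^{(j)}_{\bar m}+C\delta^s .
\]
If $e_0\le1$, then $\bar m=1$ and $V_1^{(j)}\le C(e_0+\delta)^s$, because no burst precedes $t_1$. If $e_0>1$, then $e^{\lambda t_{\bar m}}\le e^{\lambda\tau}e_0$. In both cases,
\begin{equation}\label{Vbound}
\E V_m^{(i)}\le C(e^{-\sigma t_m}e_0)^s+C\delta^s,\qquad m\ge\bar m .
\end{equation}
For $t\in[t_m,t_{m+1}]$ and $m\ge\bar m$, we have
\[
\|w^{(i)}(t)\|^s\le C\big(V_m^{(i)}+V_m^{(i^-)}+\delta^s\big).
\]
Indeed, this follows from \eqref{apriori} if one of the two agents fires, and from \eqref{sample} and Lemma~\ref{basic}(a) otherwise. For $t\le t_{\bar m}$ we have $\|w^{(i)}(t)\|\le C(e^{-\sigma t}e_0+\delta)$, by Lemma~\ref{basic}(a) if $e_0\le1$ and by \eqref{apriori} if $e_0>1$. Summing over $i$ proves \eqref{iss}.

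Without disturbances, \eqref{Vbound} gives $\sum_m\E V_m^{(i)}<\infty$. Hence the expected number of bursts is finite, and $w^{(i)}(t)\to0$ almost surely. For each $m$, apply Theorem~\ref{clusters} conditionally to the continuations from $t_m$ under \eqref{law1}. Its conclusion holds almost surely for all $m$ at once. For large $m$ these continuations are the actual trajectories. They converge to each other, so they form a single class and synchronize at rate $\sigma_0$.
\end{proof}

\subsection{Robustness Analysis and the Critical Amplitude}

\begin{proof}[Proof of Theorem~\ref{critical}]
\textbf{Step 1:} Show that the crossing amplitudes form the interval $(A^*,\infty)$. By Lemma~\ref{basic}(b), every amplitude larger than a crossing one is crossing. By \eqref{mild}, at time $k+T$ the solution from $-R$ minus the solution from $R$ is at least $2a\omega_0-2Re^{-\lambda T}-B$. Hence $A^*\le B/(2\omega_0)$.

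Now let $a$ be crossing, and let $T$ correspond to $R_0:=\sup|r|+a+B+1$. For $a'<a$, the required inequality at time $k+T$ holds up to the error $2e^{LT}(a-a')$. If $a'$ is close to $a$, Lemma~\ref{basic}(d) removes this error at time $k+T+1$. By \eqref{linbound}, solutions from any $\pm R$ enter $[-R_0,R_0]$ after an integer time independent of $k$. Lemma~\ref{basic}(b) then shows that $a'$ is crossing.

\textbf{Step 2:} Prove (ii). By Step~1, $A$ is not crossing. Thus there is $R$ such that, for every $T$, the required inequality fails at time $k+T+1$ for some $k$.

Suppose that admissible inputs bring the two agents within $2A/H$ of each other at time $k+T$. By Lemma~\ref{basic}(b), the solution from $R$ with input $r-A$ then exceeds the solution from $-R$ with input $r+A$ by at most $2A/H$ at that time. Lemma~\ref{basic}(d) gives the required inequality at time $k+T+1$, which is a contradiction. This proves (ii) with $c=2/H$.

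\textbf{Step 3:} Prove loss of memory for $A>A^*$. Fix $a\in(A^*,A)$, and put
\[
\gamma:=\frac{A-a}{2A},\qquad R:=\max\{\sup|r|+2A,\ B,\ \|u^{\rf}(0)\|\}+B+2 .
\]
Consider undisturbed solutions driven by the shifted dither $\xi_j+\beta_j$, where the numbers $\beta_j\in[-\gamma,\gamma]$ are deterministic. The ball $\mathcal B:=\{\|u\|\le R\}$ is invariant for them.

Let $T$ correspond to $a$ and $R$. Let $\zeta_k\in\mathcal B$ be the state at time $k+T$ reached from $R$ at time $k$ with input $r-a$. If $\xi_j\le-1+\gamma$ for $k\le j<k+T$, every solution from $\mathcal B$ ends below $\zeta_k$. If $\xi_j\ge1-\gamma$ for these $j$, every such solution ends above $\zeta_k$. Each event has probability $\kappa_0:=(\int_{1-\gamma}^1p)^T>0$.

Consequently, for a bounded continuous nondecreasing functional $\Psi$ on $\mathcal B$, its expectation at time $k+T$ lies between
\[
\kappa_0\Psi(\zeta_k)+(1-\kappa_0)\inf\Psi\qquad\text{and}\qquad\kappa_0\Psi(\zeta_k)+(1-\kappa_0)\sup\Psi .
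\]
This expectation is again a continuous nondecreasing functional of the state at time $k$. Iterating, we find $\sigma\in(0,\lambda]$ such that, uniformly in the shifts,
\begin{equation}\label{osc}
\operatorname*{osc}_{v\in\mathcal B}\ \E\Big[\int_0^1u(x,m)\,dx\ \Big|\ u(j)=v\Big]\le Ce^{-\sigma(m-j)},\qquad j\le m .
\end{equation}

\textbf{Step 4:} Prove (i). Fix $t$, and put $\delta:=\mathcal D(t)$, $e_0:=\max_i\|\widetilde u^{(i)}(0)\|$, and $\delta_0:=\min\{1,A\gamma/(2H)\}$. If $\delta>\delta_0$, the first bound in Lemma~\ref{basic}(a) gives \eqref{meaniss}. Assume $\delta\le\delta_0$.

Suppose first that $e_0\le\delta_0$. Put $\beta_0:=H(e_0+\delta)/A$ and $\beta_j:=H\delta/A$ for $j\ge1$. Let $u^\pm$ be the undisturbed solutions from $u^{\rf}(0)$ with the dither $\xi_j\pm\beta_j$. By Lemma~\ref{basic}(d) and induction, for every realization,
\[
u^-(m)\le u^{(i)}(m)\le u^+(m),\qquad i=0,\dots,N,\quad m\in\mathbb N,\ m\le t .
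\]
Pass from $u^-$ to $u^+$ by changing one shift at a time. The laws of $\xi_j\pm\beta_j$ are at total variation distance at most $\beta_j\|p'\|_1=2\beta_j$. By \eqref{osc} at time $j+1$,
\[
\E\max_i\|\widetilde u^{(i)}(m)\|_1\le\E\int_0^1(u^+-u^-)(x,m)\,dx\le C\sum_{j<m}\beta_je^{-\sigma(m-j)}\le C(e^{-\sigma m}e_0+\delta).
\]
Taking $m=\lfloor t\rfloor-1$ and using Lemma~\ref{basic}(a),(c), we obtain \eqref{meaniss} for $t\ge2$. For $t\le2$ it follows from Lemma~\ref{basic}(a).

Finally, suppose that $e_0>\delta_0$. Let $k_0\in\mathbb N_0$ be the first integer with $e^{-\lambda k_0}e_0\le1$, so that $e^{\sigma k_0}\le Ce_0$. For $t\le k_0+2$, the first bound in Lemma~\ref{basic}(a) gives \eqref{meaniss}. For larger $t$, the same bound shows that all agents are in $\mathcal B$ at time $k_0$. Start $u^\pm$ from $\pm R$ at that time, with the shifts $\pm H\delta/A$. The preceding argument and \eqref{osc} bound the left-hand side of \eqref{meaniss} by $C(e^{-\sigma(t-k_0)}+\delta)$, as required. No constant depends on $N$ or on the integer initial time.
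\end{proof}

\section{Examples}\label{examples}

Let $\nu$ be the first eigenvalue of $-\alpha\partial_{xx}+\lambda$ with the homogeneous boundary conditions of \eqref{agent}. Let $\varphi\ge0$ be its eigenfunction with $\|\varphi\|=1$. The next result shows that the shared signal has to be random and that the order of $\sigma_0$ is nearly optimal.

\begin{proposition}\label{limits}
Let $L>\nu$, and let all disturbances vanish.
\begin{enumerate}
\item[(a)] For every deterministic locally bounded common input, there is $g\in\mathcal G$ for which some arbitrarily close initial states give solutions that are eventually at least $M/L$ apart.
\item[(b)] For $r=0$ and every sufficiently small $A$, there is $g\in\mathcal G$ such that, for each $\varepsilon\in(0,1]$, almost surely
\[
\liminf_{t\to\infty}\frac1t\log\|\Phi_{0,t}(\varepsilon\varphi)-\Phi_{0,t}0\|\ge-CA^2\log\frac1A,
\]
where $C$ is structural.
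\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $u^\circ$ be a solution for $g=0$ with the given input, and take $g(x,t,a):=\sat_M(L(a-u^\circ(x,t)))$. Then $u^\circ$ is still a solution. So is $u^\circ+\varepsilon e^{(L-\nu)t}\varphi$, until the second term reaches $(M/L)\varphi$. The function $u^\circ+(M/L)\varphi$ solves \eqref{agent} with a nonpositive in-domain disturbance. By Lemma~\ref{basic}(b), the perturbed solution stays above it afterwards.

(b) Let $g$ alternate between $0$ for $T_1$ time units and $\sat_M(\nu a)$ for $T_2$ time units, where $T_1,T_2\in\mathbb N$. Call the latter phases active. For $A\le1$ both solutions are bounded by $\max\{1,B\}$. Hence they enter each active phase with norm at most $e^{-\lambda T_1}\max\{1,B\}+A$.

For the linear equation $u_t=\alpha u_{xx}+(\nu-\lambda)u$, the first mode is neutral and all others decay. Its semigroup is therefore bounded in the max-norm, and its response to a unit pulse converges exponentially to a multiple of $\varphi$. Thus, during an active phase, its solutions are bounded by
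\[
C\big(e^{-\lambda T_1}+A+A\Sigma\big),
\]
where $\Sigma$ is the largest absolute partial sum of the dither in that phase. Choose structural $T_1$ and $c_1>0$ so that, for small $A$, this bound is at most $M/\nu$ whenever $\Sigma\le c_1/A$. In such a phase neither solution saturates. With $T_2:=\lfloor c_1^2/(4A^2\log(1/A))\rfloor$, Hoeffding's maximal inequality gives $\PP\{\Sigma>c_1/A\}\le2A^2$. These events are independent for different phases.

Let $w\ge0$ be the difference of the two solutions, and put $\mu(t):=\int_0^1w\varphi\,dx\le\|w(t)\|$. Since $g$ is nondecreasing in the state, $\dot\mu\ge-\nu\mu$ at all times. Moreover, $\dot\mu=0$ in an active phase without saturation. The strong law of large numbers gives
\[
\liminf_{t\to\infty}\frac1t\log\mu(t)\ge-\nu\Big(\frac{T_1}{T_2}+2A^2\Big),
\]
which proves (b).
\end{proof}

\section{Conclusion}\label{concl}

For damped scalar parabolic agents on an interval with a common bounded Lipschitz nonlinearity, an arbitrarily small shared boundary dither creates local contraction in probability, however the nonlinearity varies in time. Feedback is then needed only to bring each agent near its neighbor. Random bursts triggered by one relative boundary output accomplish this and give global tracking of the dithered reference with ISS in a small moment. For bounded reference inputs and amplitudes above the critical one, no feedback is needed at all. The contraction argument relies on the comparison principle, so noncooperative reaction--diffusion systems remain open, as does the design of bursts with practical convergence times.

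\end{document}
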